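\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=27mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\ind}{\mathbf1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cx}{\preceq_{\rm cx}}\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal L}\newcommand{\KK}{\mathcal K}\newcommand{\CC}{\mathcal C}
\title{Asymptotically optimal constants in the invariant variational bound\\for independent symmetric log-concave tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
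\begin{document}
\maketitle

\begin{abstract}
The invariant variational bound of Bednorz, Martynek and Meller splits an index vector into an $\ell_1$ part and a part measured by a reference process, at the price of an unspecified universal constant. We determine how far the weights of the two parts can be raised, for any two canonical processes with i.i.d.\ symmetric coordinates having log-concave tails. For a given weight of the $\ell_1$ part, the orbits $\{e_1,\ldots,e_m\}$ give an explicit upper bound on the other weight. We prove that when this bound is small it is attained up to a factor $1+o(1)$, uniformly in the dimension and in the normalized laws. In all other cases we find the best weight up to a universal factor. The same results hold for prescribed index laws and for truncation in convex order. For example, if the $\ell_1$ part of a Bernoulli process has weight $1-\delta$, then the best weight of the Gaussian part is asymptotic to $(2\log\log(1/\delta))^{-1/2}$ as $\delta\to0$. The proof repeatedly replaces a coupling by one with log-concave conditional laws. The Hu--Wang--Wu truncation theorem with unit caps is an external input.
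\end{abstract}
\tableofcontents

\section{The results and the plan of the proof}
Let $Z$ have independent coordinates with density $e^{-|z|}/2$, let $G$ be a standard Gaussian vector, and let $\eps$ be a vector of independent symmetric signs. Denote by $\LL$ the class of laws of the variables
\begin{equation}\label{class}
\sgn(Z_1)\,q(|Z_1|),\qquad q:[0,\infty)\to[0,\infty)\text{ continuous, concave, nondecreasing},\quad q(1)=1.
\end{equation}
These are the symmetric laws with log-concave tails, normalized as in \cite{BMM}. We call $q$ the quantile of the law. By concavity, $q(s)/s$ is nonincreasing and $q(s)\le\max(1,s)$. Signs have $q\equiv1$. The capped exponential vector $\xi^\beta$, with caps $\beta_i\ge1$, has independent coordinates with quantiles $\min(s,\beta_i)$.

For a centered integrable vector $A$ in $\R^d$, a group $\Gamma$ of coordinate permutations, a finitely supported law $\mu$ and weights $b\in(0,\infty)^d$, put
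\[
F_A(u)=\E\max_{g\in\Gamma}\ip{gu}{A},\qquad
B_A(\mu)=\sup_{X\sim\mu}\E\ip{X}{A},\qquad
\|a\|_{b,1}=\sum_ib_i|a_i|,
\]
where the supremum runs over all couplings. We study the inequality
\begin{equation}\label{orbit}
\inf_v\{\|u-v\|_{b,1}+\lambda F_A(v)\}\le F_Y(u).
\end{equation}
Proposition~3.3 of \cite{BMM} is \eqref{orbit} for $Y=\xi^\beta$, $A=Z$, $b=\beta/C$ and $\lambda=1/C$, where $C$ is universal and $\Gamma$ preserves the caps. We ask which pairs $(b,\lambda)$ are possible.

The answer involves only maxima of independent scalars. For a real variable $Y_1$, let $M_{Y_1}(m)$ be the expected maximum of $m$ independent copies. For $b_1>0$ define
\begin{equation}\label{star}
\Lambda_*(Y_1,A_1,b_1)=\inf\Big\{\frac{M_{Y_1}(m)}{M_{A_1}(m)}:\ m\ge2,\ M_{Y_1}(m)<b_1\Big\},\qquad\inf\emptyset=\infty.
\end{equation}

\begin{theorem}\label{main}
For every $\alpha\in(0,1)$ there is $\lambda_0(\alpha)>0$ with the following property. Let each of the vectors $Y,A$ in $\R^d$ have independent coordinates with laws in $\LL$, let $b\in(0,\infty)^d$, and suppose that
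\begin{equation}\label{hyp}
0<\lambda\le\min\Big\{\lambda_0(\alpha),\ (1-\alpha)\min_i\Lambda_*(Y_i,A_i,b_i)\Big\}.
\end{equation}
Then the following hold, where $\cx$ denotes convex order.
\begin{enumerate}
\item[(i)] If $X\cx\lambda A$ and $|X_i|\le b_i$ for all $i$, then $X\cx Y$.
\item[(ii)] For every finitely supported $\mu$,
\[
\inf_{a+v=\mathrm{id}}\Big\{\int\|a\|_{b,1}\,d\mu+\lambda B_A(v_\#\mu)\Big\}\le B_Y(\mu).
\]
\item[(iii)] Inequality \eqref{orbit} holds for every $u$ and every $\Gamma$ preserving $b$ and the law of $A$.
\end{enumerate}
\end{theorem}

The coordinates of $X$ in (i) may be dependent. The factor $1-\alpha$ affects only $\lambda$, and nothing is lost in $b$ or in $Y$. This is what allows $b_i$ to approach the endpoint of a bounded law.

Now let $Y$ and $A$ have i.i.d.\ coordinates and let all weights equal a number $b>0$. Write $\Lambda=\Lambda(Y_1,A_1,b)$ for the supremum of those $\lambda\ge0$ for which \eqref{orbit} holds for all $d$, $\Gamma$ and $u$.

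\begin{theorem}\label{sharp}
For all laws $Y_1,A_1$ in $\LL$, all $b>0$ and all $\alpha\in(0,1)$,
\[
\min\{\lambda_0(\alpha),(1-\alpha)\Lambda_*\}\le\Lambda\le\min\{3,\Lambda_*\}.
\]
Hence $\Lambda\asymp\min(1,\Lambda_*)$ with universal constants, and $\Lambda=(1+o(1))\Lambda_*$ as $\Lambda_*\to0$, uniformly in $b$ and in both laws. The same bounds hold if $\Lambda$ is defined through assertion (i) or (ii) of Theorem~\ref{main}.
\end{theorem}

\begin{corollary}\label{cor}
Let $\delta\downarrow0$.
\begin{enumerate}
\item[(a)] The best $\lambda$ such that
\[
\inf_v\{(1-\delta)\|u-v\|_{\beta,1}+\lambda F_Z(v)\}\le F_{\xi^\beta}(u)
\]
for all dimensions, finite caps $\beta_i\ge1$, groups preserving the caps and vectors $u$, equals $(1+o(1))/\log\log(1/\delta)$.
\item[(b)] The best $\lambda$ such that, in all dimensions, $X\cx\lambda G$ and $\|X\|_\infty\le1-\delta$ imply $X\cx\eps$, equals
\[
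\frac{1+o(1)}{\sqrt{2\log\log(1/\delta)}}.
\]
\end{enumerate}
For $\delta=0$, neither statement holds with any $\lambda>0$.
\end{corollary}

Decompositions of this kind go back to the Bernoulli theorem of Bednorz and Lata{\l}a \cite{BL}; see \cite{HWW2} for log-concave tails. The closest results are \cite[Proposition~3.3]{BMM} and the truncation theorem of Hu, Wang and Wu \cite[(1.23)]{HWW}. The latter states that $W\cx Z$ and $|W_i|\le\beta_i$ imply $W\cx C\xi^\beta$. These results, like the subgaussian comparison in \cite{vH}, hold up to a universal factor. Optimal constants for the subgaussian comparison were found in dimension one in \cite{DP,Zhang}.

We use the truncation theorem only for unit caps. Since $\xi^1\cx\eps$, it gives a universal $C_0\ge1$ such that, for every random vector $W$,
\begin{equation}\label{input}
W\cx Z,\quad\|W\|_\infty\le1\quad\Longrightarrow\quad W\cx C_0\eps.
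\end{equation}
The other inputs are Strassen's theorem \cite{Strassen}, Pr\'ekopa's theorem on marginals \cite{Prekopa}, and Borell's inequality $\|T\|_2\le C\|T\|_1$ for real log-concave $T$ \cite{Borell}.

Section~\ref{examples} gives the two orbits that bound $\Lambda$ from above. The rest of the paper shows that, for small $\lambda$, no other orbit does essentially worse. The main step is Proposition~\ref{upgrade}. It says that an exponential coordinate with conditional mean $\ell$ can be recoupled so that its lower tail is that of a maximum of $e^{(1-o(1))\ell}$ independent copies. In Section~\ref{source} this is used to reach the large coordinates of $X$. Section~\ref{finish} matches those coordinates exactly and cancels the error left on the others.

\section{Convex order, maxima, and duality}\label{prelim}
A \emph{label} $\omega$ is a random element of a finite set $\Omega$, with positive masses $\mu(\omega)$. In a coupling, $\E_\omega$ and $\PP_\omega$ denote conditioning on the label. By Strassen's theorem, a map $W:\Omega\to\R^d$ satisfies $W\cx A$ exactly when $W=\E_\omega A$ for some coupling. These maps form a compact convex set $\KK_A$.

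We use some elementary rules. If $W,W'\cx A$ are defined on one space, then $W+W'\cx2A$. Convex order between scalars passes to vectors with independent coordinates. For symmetric scalars it follows from stochastic domination of the moduli, and $(\E|T|)\eps_1\cx T$ for symmetric $T$. Since $q(s)\le1+s$ and $\sgn(Z_1)\cx Z_1$, every vector $A$ with independent coordinates in $\LL$ satisfies
\begin{equation}\label{twoZ}
A\cx2Z.
\end{equation}

Let $D^*_m=\max_{k\le m}Z_k$. For $s\ge0$,
\begin{equation}\label{maxlaw}
\PP(D_m^*\le s)=(1-e^{-s}/2)^m,\qquad\PP(D_m^*\le-s)=(2e^s)^{-m}.
\end{equation}
If $Y_1$ has quantile $q$, then $M_{Y_1}(m)=\E[\sgn(D_m^*)q(|D_m^*|)]$.

\begin{lemma}\label{maxima}
As $m\to\infty$, $M_{Y_1}(m)/q(\log m)\to1$ uniformly over $\LL$.
\end{lemma}
\begin{proof}
Jensen's inequality gives $M_{Y_1}(m)\le q(1+\log m)\le(1+1/\log m)q(\log m)$. For $\gamma\in(0,1)$, keep only the events $D_m^*>(1-\gamma)\log m$ and $D_m^*<0$. By \eqref{maxlaw},
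\[
M_{Y_1}(m)\ge(1-\gamma)(1-e^{-m^\gamma/2})\,q(\log m)-2^{1-m}.
\]
Finally, $q(\log m)\ge1$ for $m\ge3$.
\end{proof}

\begin{lemma}\label{dual}
For any $b$ and $\lambda>0$, the assertions of Theorem~\ref{main} satisfy (i)$\Rightarrow$(ii)$\Rightarrow$(iii).
\end{lemma}
\begin{proof}
Take $\Omega=\operatorname{supp}\mu$ and pair maps $\Omega\to\R^d$ in $L_2(\mu)$. The two terms in (ii) are the support functions of the box $\{W:|W_i|\le b_i\}$ and of $\lambda\KK_A$. Their infimal convolution is finite and sublinear, so it is the support function of the intersection of these sets. By (i), the intersection lies in $\KK_Y$. Evaluating at the identity map gives (ii).

For (iii), let $\mu$ be uniform on $\Gamma u$, so that $B_Y(\mu)\le F_Y(u)$. Given $a+v=\mathrm{id}$, put $\bar v=|\Gamma|^{-1}\sum_gg^{-1}v(gu)$. Then $\|u-\bar v\|_{b,1}\le\int\|a\|_{b,1}d\mu$. Choose $\Pi$ uniformly among the maximizers of $g\mapsto\ip{g\bar v}{A}$. By invariance, $\Pi$ is uniform on $\Gamma$ and $\E[A\mid\Pi]=\Pi w$, where $w=\E\,\Pi^{-1}A$. Therefore
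\[
F_A(\bar v)=\ip{\bar v}{w}=\E\ip{v(\Pi u)}{A}\le B_A(v_\#\mu).\qedhere
\]
\end{proof}

\section{Two obstructing orbits}\label{examples}
\begin{proposition}\label{obstruct}
In the setting of Theorem~\ref{sharp}, $\Lambda\le\Lambda_*$ and $\Lambda\le\|Y_1\|_2/\|A_1\|_2\le3$.
\end{proposition}
\begin{proof}
Suppose that $F_A(u)>0$ and that some $w$ satisfies
\begin{equation}\label{witness}
\|w\|_\infty\le1,\qquad\ip{u}{w}=1,\qquad F_A(v)\ge F_A(u)\ip{v}{w}\quad\text{for all }v.
\end{equation}
Then $1\le\|u-v\|_1+F_A(v)/F_A(u)$, and both terms are nonnegative. So the left side of \eqref{orbit} is at least $\min\{b,\lambda F_A(u)\}$. If also $F_Y(u)<b$, it follows that $\Lambda\le F_Y(u)/F_A(u)$.

First take $d=m\ge2$, the full symmetric group and $u=e_1$. Then $F_A(u)=M_{A_1}(m)$ and $F_Y(u)=M_{Y_1}(m)$. Let $J$ be the index of the largest coordinate of $A$, with ties broken uniformly. Exchangeability gives $\E[\sum_iA_i\mid J]=0$, and hence
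\[
\E[A\mid J]=M_{A_1}(m)\,w_J,\qquad w_j=e_j-\frac1{m-1}\sum_{i\ne j}e_i.
\]
Testing $F_A(v)$ with the transposition of $1$ and $J$ proves \eqref{witness} for $w=w_1$. Thus $\Lambda\le\Lambda_*$.

Next take $d=2k$ and let $\Gamma$ be generated by the exchange $g$ of the two halves. Let $w$ equal $1$ on the first half and $-1$ on the second, and put $u=w/d$. Here $F_A(v)=\frac12\E|\ip{v-gv}{A}|$. The variables $w_iA_i$ are i.i.d., so $\E[A\sgn\ip{u}{A}]=F_A(u)w$. Together with $gw=-w$, this proves \eqref{witness}. As $k\to\infty$, the central limit theorem gives $F_Y(u)\to0$ and $F_Y(u)/F_A(u)\to\|Y_1\|_2/\|A_1\|_2$. By \eqref{class}, $\E Y_1^2\le3$ and $\E A_1^2\ge e^{-1}$.
\end{proof}

\section{Log-concave recoupling}\label{recoupling}
The next lemma is the maximum-entropy coupling of \cite[Proposition~3.3]{HST}, followed by a limit which removes its slack assumption. Its weights are Gibbs weights, as in \cite{BMM}.

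\begin{lemma}[Recoupling]\label{recouple}
Let $R$ have independent coordinates with log-concave densities $f_k$, and let $R$ be coupled with a label $\omega$. There is a coupling with the same conditional means $\E_\omega R$ in which, given $\omega$, each $R_k$ has a density $f_kh_{k,\omega}$ with $h_{k,\omega}$ log-concave.
\end{lemma}
\begin{proof}
Fix $\rho\in(0,1)$ and put $w_\omega=(1-\rho)\E_\omega R+\rho\E R$. For a family $g=(g_\omega)$ of affine functions, define
\[
\Phi(g)=\E\log\sum_\omega\mu(\omega)e^{g_\omega(R)}-\sum_\omega\mu(\omega)g_\omega(w_\omega).
\]
Adding one affine function to all $g_\omega$ does not change $\Phi$, so we may assume $\sum_\omega\mu(\omega)g_\omega=0$. The given coupling then bounds the last sum in $\Phi$ by $(1-\rho)\E\max_\omega g_\omega(R)$. Hence
\[
\Phi(g)\ge\rho\,\E\max_\omega g_\omega(R)+\log\min_\omega\mu(\omega).
\]
This expectation is continuous and positively homogeneous in $g$. It is positive for $g\ne0$, because the $g_\omega$ average to zero and $R$ has a density. Thus $\Phi$ has a minimizer. At that point the functions $k_\omega=\mu(\omega)e^{g_\omega}/\sum_{\omega'}\mu(\omega')e^{g_{\omega'}}$ satisfy
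\begin{equation}\label{stationary}
\sum_\omega k_\omega=1,\qquad\E k_\omega(R)=\mu(\omega),\qquad\E[Rk_\omega(R)]=\mu(\omega)w_\omega.
\end{equation}
They are log-concave and take values in $[0,1]$, so their variation along any line is at most $2$. By compactness in $BV_{\rm loc}$, they converge almost everywhere along some sequence $\rho\downarrow0$. Their lower limits are log-concave. By dominated convergence these limits satisfy \eqref{stationary} with $w_\omega=\E_\omega R$. Use them as the conditional probabilities of the label given $R$. Pr\'ekopa's theorem gives the stated form of the marginals.
\end{proof}

\begin{lemma}[Scalar estimates]\label{scalar}
Let $T$ have a log-concave density and let $0<\gamma<1/10$.
\begin{enumerate}
\item[(a)] If $T\ge0$ and $\E T=m$, then $\PP(T\le t)\le t/m$ and $\PP(T\ge t)\le2e^{-t/(3m)}$ for $t\ge0$. In particular, $\E T^k\le C_km^k$ for real $k\ge1$.
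\item[(b)] There is $r=r(\gamma)\in[1/2,1)$ such that $\|T\|_r\ge(1-\gamma)\|T\|_1$.
\item[(c)] If $\E T=0$ and the density is $e^{-|t|}h(t)$ with $h$ log-concave, then $\E|T|\le2$.
\item[(d)] Let $p>1$, and let the density be $e^{-t^p}h(t)$ on $(0,\infty)$ with $h$ log-concave. There are $c,m_0>0$, depending only on $p$ and $\gamma$, such that $m=\E T\ge m_0$ implies $\PP(T\le(1-3\gamma)m)\le e^{-cm^p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $N(t)=-\log\PP(T>t)$ is convex with $N(0)=0$, and $N(T)$ is a mean-one exponential. Jensen's inequality gives $N(m)\le1$, so $\PP(T\le t)\le N(t)\le t/m$ for $t\le m$. Markov's inequality gives $N(2m)\ge\log2$, so $N(t)\ge t/(3m)$ for $t\ge2m$. In the remaining ranges the claimed bounds exceed one.

(b) By H\"older's inequality, $\|T\|_1\le\|T\|_r^{1-\vartheta}\|T\|_2^\vartheta$, where $\vartheta\to0$ as $r\uparrow1$. Now apply Borell's inequality.

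(c) This is contained in \cite[Lemma~3.1]{BMM}. On one of the half-lines $h$ does not increase away from the origin, and that half-line contributes at most one to $\E|T|$. The two contributions are equal.

(d) Write the density as $f=e^{-\psi}$ and put $t_k=(1-k\gamma)m$. We may assume $\PP(T\le t_3)>0$, so that $[t_3,m]$ lies in the interior of the support. We have $\psi'_+(t_1)\le1/(\gamma m)$, since otherwise $\E(T-t_1)_+\le1/\psi'_+(t_1)<m-t_1$. As $\psi(t)-t^p$ is convex,
\[
\psi'_+(t_2)\le\frac1{\gamma m}-p\,(t_1^{p-1}-t_2^{p-1})\le-c'm^{p-1}
\]
for large $m$. Hence $f(t)\le e^{-c'\gamma m^p}f(t+\gamma m)$ for $t\le t_3$. Integrate over these $t$.
\end{proof}

\section{From conditional means to doubly exponential tails}\label{ladder}
From now on $S$ is uniform on $[-1/4,1/4]^d$. A \emph{direction} is a pair $j=(i,\tau)$ with $i\le d$ and $\tau\in\{-1,1\}$.

\begin{proposition}\label{upgrade}
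For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $\omega$ be coupled with $Z$ and put $\ell_{i,\tau}(\omega)=\E_\omega(\tau Z_i)_+$. For each $\omega$ declare some directions active, at most one for each $i$, and assume $\ell_j(\omega)\ge C_\eta$ for every active $j$. Let $W:\Omega\to\R^d$ satisfy $W\cx(\eta/10)S$.

Then $\omega$ can be coupled with a pair $(S,D)$, where $D\overset d=Z$ is independent of $S$, so that $\E_\omega S=W$ and, for all $\omega$ and $s\ge0$,
\begin{align}
\PP_\omega(\tau D_i\le s)&\le2\exp\big(-e^{(1-\eta)\ell_{i,\tau}(\omega)-s}\big)&&\text{if $(i,\tau)$ is active},\label{active}\\
\PP_\omega(\tau D_i>s)&\le C_\eta e^{-s}&&\text{otherwise}.\label{inactive}
\end{align}
\end{proposition}
\begin{proof}
Put $\gamma=\eta/10$. Constants in this proof depend only on $\gamma$, and $\ell$ stands for $\ell_j(\omega)$, which is large for active $j$. We apply Lemma~\ref{recouple} five times. The vector $S$ is always included among the recoupled coordinates. This preserves both $\E_\omega S=W$ and the independence of $S$ from the remaining coordinates. After recoupling a bijective function of a variable, we recover that variable by inversion and keep its name.

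\emph{Step 1: symmetric exponentials.}
Let $E_i'$ be new independent mean-one exponentials and put $E_{i,\tau}=(\tau Z_i)_++E_i'/2$. For two independent mean-one exponentials, the difference has the law of $Z_1$ and is independent of the minimum, which has the law of $E_1'/2$. So the $2d$ variables $E_j$ are independent mean-one exponentials, and $\E_\omega E_j\ge\ell$.

Given $\omega$, and independently of these variables, draw signs $\sigma_j'$ with mean $\ell/\E_\omega E_j$ for active $j$ and mean zero otherwise. Let $\sigma_j$ be independent uniform signs, independent of everything else. The variables $Z_j'=\sigma_j\sigma_j'E_j$ are independent copies of $Z_1$. Given the enlarged label $(\omega,\sigma)$, their means are $\sigma_j\ell$ for active $j$ and zero otherwise.

With probability $1-\gamma$ use this coupling and draw $S$ independently. With probability $\gamma$ use a coupling with $\E_\omega S=W/\gamma$ and draw $Z'$ and $\sigma$ independently. In the mixture, $S$ and $Z'$ are independent and $S$ has conditional mean $W$. The variable $Z_j'$ has conditional mean $(1-\gamma)\sigma_j\ell$ or zero. Recouple $(S,Z')$ with the label $(\omega,\sigma)$ and redefine $E_j=|Z_j'|$. Apply Lemma~\ref{scalar}(b),(c) and average over $\sigma$, which is not needed again. This gives
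\[
\E_\omega E_j^r\ge\big((1-\gamma)^2\ell\big)^r\quad(j\text{ active}),\qquad\E_\omega E_j^r\le2\quad(j\text{ inactive}).
\]

\emph{Step 2: a Weibull source.}
Put $p=1/r\in(1,2]$. The variable $E_j^r$ has the log-concave density $pt^{p-1}e^{-t^p}$. Recouple $(S,(E_j^r))$ and put $\ell'=(1-8\gamma)\ell$. Since $\ell'\le(1-3\gamma)^p(1-\gamma)^2\ell$, Lemma~\ref{scalar}(d) gives $\PP_\omega(E_j\le\ell')\le e^{-a\ell'}$ for active $j$, with some $a=a(\gamma)\in(0,1]$. For inactive $j$, Markov's inequality gives $\PP_\omega(E_j\le16)\ge1/2$. Therefore
\[
\E_\omega e^{-aE_j}\le2e^{-a\ell'}\quad(j\text{ active}),\qquad\E_\omega e^{-aE_j}\ge c\quad(j\text{ inactive}).
\]

\emph{Step 3: a power source.}
The density of $e^{-aE_j}$ is proportional to $t^{1/a-1}$ on $(0,1)$, hence log-concave. Recouple $(S,(e^{-aE_j}))$ and put $\theta_j=e^{-E_j}$. Lemma~\ref{scalar}(a) with $k=1/a$, and Jensen's inequality, give
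\[
\E_\omega\theta_j\le Ce^{-\ell'}\quad(j\text{ active}),\qquad\E_\omega\theta_j\ge c\quad(j\text{ inactive}).
\]

\emph{Step 4: uniform variables.}
The $\theta_j$ are uniform on $(0,1)$. Recouple $(S,(\theta_j))$. By Lemma~\ref{scalar}(a),
\begin{equation}\label{theta}
\PP_\omega(\theta_j>t)\le2\exp(-cte^{\ell'})\quad(j\text{ active}),\qquad\PP_\omega(\theta_j\le t)\le Ct\quad(j\text{ inactive}).
\end{equation}
Define $D_i=E_{i,1}-E_{i,-1}$ and $U_i=\sgn(D_i)(1-e^{-|D_i|})$. Then $D\overset d=Z$, the vector $U$ is uniform on $(-1,1)^d$, and
\[
\theta_{i,\tau}\le1-\tau U_i\le\min\{2,\ \theta_{i,\tau}/\theta_{i,-\tau}\}.
\]
For inactive $(i,\tau)$ it follows that $\E_\omega(1-\tau U_i)\ge c$. If $(i,\tau)$ is active, then $(i,-\tau)$ is inactive. With $t=e^{-(1-9\gamma)\ell}$, the bounds \eqref{theta} give
\begin{align*}
\E_\omega(1-\tau U_i)&\le2\PP_\omega(\theta_{i,\tau}>t)+\int_0^2\PP_\omega(\theta_{i,-\tau}<t/y)\,dy\\
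&\le4\exp(-ce^{\gamma\ell})+C\ell t\le\tfrac13e^{-(1-\eta)\ell}
\end{align*}
when $\ell\ge C_\eta$.

\emph{Step 5: the cube.}
Recouple $(S,U)$ and recover $D$ from $U$. For $s\ge0$, the event $\tau D_i\le s$ is the event $1-\tau U_i\ge e^{-s}$. Lemma~\ref{scalar}(a), applied to $1-\tau U_i$, gives \eqref{active} and \eqref{inactive}.
\end{proof}

\section{A modified source}\label{source}
Fix $\eta\in(0,1/4)$ and put $\kappa=\eta/(160C_0)$. Choose $L\ge1/\kappa$ with $2C_\eta(L+1)e^{-L}\le1$. Let $q_i$ be the quantile of $Y_i$. For $(S,D)$ as in Proposition~\ref{upgrade}, define
\[
h_i(s)=\min\{q_i(s),\kappa s/2\},\qquad
\Xi_i=\begin{cases}S_i,&|D_i|\le L,\\ \sgn(D_i)\,h_i(|D_i|),&|D_i|>L.\end{cases}
\]
The second branch will produce the large coordinates of $X$. The first remains available for correcting errors.

\begin{lemma}\label{Xi}
We have $\Xi\cx Y$ and $S-\Xi\cx\kappa Z$. In the coupling of Proposition~\ref{upgrade}, $|\E_\omega(\Xi_i-S_i)|\le\kappa$ whenever both directions of $i$ are inactive.
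\end{lemma}
\begin{proof}
Realize $Y_i=\sgn(D_i)q_i(|D_i|)$. Given $|D_i|>L$, both $\Xi_i$ and $Y_i$ are symmetric and $|\Xi_i|\le|Y_i|$. Given $|D_i|\le L$, the variable $Y_i$ is symmetric with mean modulus at least $e^{-1}-e^{-L}\ge1/4$. So it dominates $\eps_i/4$, and therefore $S_i$, in convex order. Averaging the two cases gives $\Xi_i\cx Y_i$, and the coordinates are independent.

The variables $\Xi_i-S_i$ are independent and symmetric, with
\[
|\Xi_i-S_i|\le\kappa|D_i|\ind_{\{|D_i|>L\}}.
\]
This proves the second claim. The third follows from the same bound, \eqref{inactive} and the choice of $L$.
\end{proof}

\begin{lemma}\label{reach}
There is $\ell_0=\ell_0(\eta)\ge C_\eta$ with the following property. In the coupling of Proposition~\ref{upgrade}, let $(i,\tau)$ be active for $\omega$ and let $\ell=\ell_{i,\tau}(\omega)\ge\ell_0$. Then
\[
\tau\E_\omega\Xi_i\ge\min\{M_{Y_i}(m),\ \kappa\eta\ell/4\},\qquad m=\lfloor e^{(1-3\eta)\ell}\rfloor.
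\]
\end{lemma}
\begin{proof}
By symmetry take $\tau=1$, and omit the index $i$. Constants depend only on $\eta$. We take $\ell$ large enough that $s_0=\eta\ell\ge L$, $m\ge2$ and $e^{(1-\eta)\ell}\ge20m$. By \eqref{active},
\[
\pi:=\PP_\omega(D\le s_0)\le2\exp(-e^{(1-2\eta)\ell}).
\]
We always have $\Xi\ge-1-D_-$. The opposite direction is inactive, so $\E_\omega(1+D_-)^2\le C$ by \eqref{inactive}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{first}
\E_\omega\Xi\ge\E_\omega[h(D)\ind_{\{D>s_0\}}]-C\sqrt\pi.
\end{equation}
If $q(s_0)\ge\kappa s_0/2$, the right side is at least $(1-\pi)\kappa s_0/2-C\sqrt\pi\ge\kappa\eta\ell/4$ for large $\ell$.

Otherwise $h=q$ on $[s_0,\infty)$, because $q(s)/s$ is nonincreasing. Since $q(s_0)\le\ell$ and $m\le e^{(1-3\eta)\ell}$, inequality \eqref{first} gives, for large $\ell$,
\[
\E_\omega\Xi\ge\E_\omega q(D_+)-C\ell\sqrt\pi\ge\E_\omega q(D_+)-(2e)^{-m}.
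\]
On the other hand $\sgn(z)q(|z|)\le q(z_+)-\ind_{\{z\le-1\}}$, so \eqref{maxlaw} gives
\[
M_Y(m)\le\E q((D_m^*)_+)-(2e)^{-m}.
\]
It remains to prove that
\begin{equation}\label{icv}
\E_\omega q(D_+)-\E q((D_m^*)_+)=\int_0^\infty q'(s)\Delta(s)\,ds\ge0,
\end{equation}
where $\Delta(s)=\PP(D_m^*\le s)-\PP_\omega(D\le s)$. Put $y=me^{-s}$. By \eqref{maxlaw} and \eqref{active},
\[
\Delta(s)\ge e^{-y}-\min(1,2e^{-20y}).
\]
Let $s_1=\log(10m)$. For $s\le s_1$ we have $y\ge1/10$ and $\Delta(s)\ge e^{-y}/2$. In particular, $\Delta\ge1/(2e)$ on $[\log m,s_1]$. For $s>s_1$ we have $\Delta(s)\ge-y$. As $q'$ is nonnegative and nonincreasing, the integral in \eqref{icv} is at least
\[
q'_+(s_1)\Big(\frac{\log10}{2e}-\frac1{10}\Big)\ge0.\qedhere
\]
\end{proof}

\section{Cancellation and completion of the proof}\label{finish}
We keep the constants $\eta,\kappa,\ell_0$ of Section~\ref{source}. For $X:\Omega\to\R^d$, call a pair $(\omega,i)$ \emph{large} if $|X_i(\omega)|>\kappa$.

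\begin{proposition}\label{criterion}
Let $X:\Omega\to\R^d$ satisfy $X\cx\kappa Z$. Suppose that $\omega$ is coupled with $Z$ so that, for every large pair, the number $\ell=\E_\omega(\sgn(X_i)Z_i)_+$ satisfies
\begin{equation}\label{crit}
\ell\ge\ell_0,\qquad|X_i(\omega)|\le\min\big\{M_{Y_i}(\lfloor e^{(1-3\eta)\ell}\rfloor),\ \kappa\eta\ell/4\big\}.
\end{equation}
Then $X\cx Y$.
\end{proposition}
\begin{proof}
Let $\CC$ be the set of maps $W\in\KK_Z$ which satisfy $\|W\|_\infty\le1$ and vanish at all large pairs. It is bounded and contains zero. We show that
\begin{equation}\label{inclusion}
X+2\kappa\CC\subset\KK_Y+2\kappa\CC.
\end{equation}
Fix $W\in\CC$. Since $\eps\cx8S$, implication \eqref{input} gives $2\kappa W\cx16\kappa C_0S=(\eta/10)S$. Call a coupling of $\omega$ with $(S,D)$ \emph{admissible} if $\E_\omega S=2\kappa W$ and $|\E_\omega(\Xi_i-S_i)|\le\kappa$ at every pair which is not large. Mixtures of admissible couplings are admissible.

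Let $I$ be any set of large pairs. Apply Proposition~\ref{upgrade} to $2\kappa W$, activating $(i,\sgn X_i(\omega))$ for $\omega$ exactly when $(\omega,i)\in I$. By Lemma~\ref{Xi} the resulting coupling is admissible. On $I$, Lemma~\ref{reach} and \eqref{crit} give
\[
\sgn(X_i)\,\E_\omega\Xi_i\ge|X_i|.
\]
At the other large pairs $\E_\omega S_i=0$, so Lemma~\ref{Xi} gives
\[
\sgn(X_i)\,\E_\omega\Xi_i\le\kappa<|X_i|.
\]
Consider the vectors $(\sgn(X_i)\E_\omega\Xi_i-|X_i|)$, indexed by the large pairs. As $I$ varies, we obtain one such vector in every closed orthant. No linear functional is negative on all of them, so their convex hull contains the origin. Hence there is an admissible coupling for which $V=\E_\omega\Xi$ equals $X$ at every large pair.

By Lemma~\ref{Xi}, $V\in\KK_Y$. The remainder
\[
R=X+2\kappa W-V=X+\E_\omega(S-\Xi)
\]
vanishes at the large pairs, and its other entries have modulus at most $2\kappa$. Both terms on the right are dominated by $\kappa Z$ in convex order. Thus $R\in2\kappa\CC$, which proves \eqref{inclusion}.

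Since $\KK_Y$ is convex, iterating \eqref{inclusion} gives $nX\in n\KK_Y+2\kappa\CC$ for every $n$. Divide by $n$ and let $n\to\infty$. As $\KK_Y$ is closed, $X\in\KK_Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{dual} it suffices to prove (i). Conditional expectations of $X$ on finite $\sigma$-fields satisfy the same hypotheses. Along a suitable sequence they converge to $X$ almost surely and boundedly. So we may assume that $X$ is a function of a label.

Take $\eta=\alpha/4$, and let $\lambda_0\le\kappa\eta/4$ be small. By \eqref{twoZ}, $X\cx\kappa Z$. Let $q_i^A$ be the quantile of $A_i$ and realize $A_i=\sgn(Z_i)q_i^A(|Z_i|)$. Take a coupling with $X=\lambda\E_\omega A$, and extend it by drawing $Z$ from its conditional law given $A$.

Consider a large pair, with $x=|X_i(\omega)|$, $\tau=\sgn X_i(\omega)$ and $\ell=\E_\omega(\tau Z_i)_+$. Since $\tau A_i\le q_i^A((\tau Z_i)_+)$, Jensen's inequality gives
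\[
\kappa<x\le\lambda q_i^A(\ell)\le\lambda_0\max(1,\ell).
\]
Hence $\ell>\kappa/\lambda_0$ and $x\le\kappa\eta\ell/4$. Put $m=\lfloor e^{(1-3\eta)\ell}\rfloor$. By concavity, $q_i^A(\log m)\ge q_i^A(\ell)(\log m)/\ell$. So by Lemma~\ref{maxima} we can choose $\lambda_0$, depending only on $\alpha$, such that
\[
\ell\ge\ell_0,\qquad m\ge2,\qquad M_{A_i}(m)\ge(1-\alpha)q_i^A(\ell).
\]
If $M_{Y_i}(m)\ge b_i$, then $M_{Y_i}(m)\ge x$. Otherwise \eqref{star} and \eqref{hyp} give
\[
M_{Y_i}(m)\ge\frac\lambda{1-\alpha}M_{A_i}(m)\ge\lambda q_i^A(\ell)\ge x.
\]
Thus \eqref{crit} holds, and Proposition~\ref{criterion} yields $X\cx Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Theorem~\ref{main} gives the lower bound for (i), and Proposition~\ref{obstruct} gives the upper bound for (iii). By Lemma~\ref{dual}, both bounds hold for all three assertions.
\end{proof}

\section{Special cases and limitations}\label{cases}
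Replacing $(Y_1,A_1,b)$ by $(cY_1,c'A_1,cb)$ multiplies both $\Lambda$ and $\Lambda_*$ by $c/c'$. So for fixed laws the asymptotic statement of Theorem~\ref{sharp} does not depend on the normalization.

Let $m(b)$ be the largest $m$ with $M_{Y_1}(m)<b$. It tends to infinity as $b\uparrow\|Y_1\|_\infty$. If $M_{Y_1}(m)/M_{A_1}(m)\sim\varphi(m)$ for a function $\varphi$ decreasing to zero, then $\Lambda\sim\Lambda_*\sim\varphi(m(b))$. The expected maximum is $1-2^{1-m}$ for signs and $1-2/(m+1)$ for the uniform law on $[-1,1]$. It is asymptotic to $\sqrt{2\log m}$ for $G_1$ and to $\log m$ for $Z_1$. For an exponential with cap $\beta$,
\begin{equation}\label{capmax}
2^{-m}\le1-M_{\xi_1^\beta}(m)/\beta\le2\exp(-me^{-\beta}/2).
\end{equation}
The first inequality comes from the event that all copies are negative, and the second from the event that none equals $\beta$. We obtain the following values.
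\[
\begin{array}{l|c|c|c}
\text{law of }Y_1&A&b&\text{asymptotic value of }\Lambda\\\hline
\text{sign}&G&1-\delta&(2\log\log(1/\delta))^{-1/2}\\
\text{sign}&Z&1-\delta&1/\log\log(1/\delta)\\
\text{exponential with fixed cap }\beta&Z&(1-\delta)\beta&\beta/\log\log(1/\delta)\\
\text{uniform on }[-1,1]&G&1-\delta&(2\log(1/\delta))^{-1/2}\\
\text{standard Gaussian}&Z&b\to\infty&2/b
\end{array}
\]

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (b) is the first row. The third row with $\beta=1$ gives the upper bound in (a). For the lower bound we need an estimate which is uniform in $\beta\ge1$. Put $L_\delta=\log(2\log(2/\delta))$. If $M_{\xi_1^\beta}(m)<(1-\delta)\beta$, then \eqref{capmax} gives $\log m\le\beta+L_\delta$. For such $m\ge m_0(\alpha)$, Lemma~\ref{maxima} yields
\[
\frac{M_{\xi_1^\beta}(m)}{M_{Z_1}(m)}\ge(1-\alpha)\frac{\min(\beta,\log m)}{\log m}\ge\frac{1-\alpha}{1+L_\delta}.
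\]
For $2\le m\le m_0$ the ratio is at least a positive constant depending only on $\alpha$, because $M_{\xi_1^\beta}(2)\ge\frac12\E|\xi_1^\beta|\ge1/(2e)$. Apply Theorem~\ref{main}, let $\delta\to0$, and then let $\alpha\to0$. For $\delta=0$ every $m\ge2$ is allowed in \eqref{star}, so $\Lambda\le\Lambda_*=0$.
\end{proof}

The constant is identified exactly only in the limit $\Lambda_*\to0$, and we do not make $\lambda_0(\alpha)$ explicit. Some restriction on $\lambda$ is necessary. For signs and $b\le1/2$ one has $\Lambda_*=\infty$, whereas $\Lambda\le3$ by the second orbit of Section~\ref{examples}. Outside the limiting regime we determine only the order of $\Lambda$. We make no claim when the coordinates of $Y$ or $A$ are dependent or nonsymmetric, or lack log-concave tails.

\paragraph{Attribution.}
The variational problem \eqref{orbit} and Lemma~\ref{scalar}(c) come from \cite{BMM}. Couplings with log-concave conditional laws appear in \cite{HST} and \cite{BMM}, and Lemma~\ref{recouple} follows \cite{HST}. The idea of returning a truncation error to the same comparison is taken from \cite{HWW,BMM}. In the form \eqref{inclusion} it is R{\aa}dstr\"om's cancellation law \cite{Radstrom}. The iterated logarithm was suggested by the spread lemma \cite{FKNP} and by Pham's sharp selector theorem \cite{Pham}. There, for positive processes, covering all but a fraction $\delta$ costs a factor $\log(1/\delta)$ in density. Neither result is used here. The steps added in this paper are the successive recouplings of Proposition~\ref{upgrade}, the exact matching of large coordinates, and the resulting identification of $\Lambda$.

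\end{document}
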